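# Minimax-Optimal Causal Validation of Training Data Attribution without Gaussianity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Linear Datamodeling Score (LDS) is the Spearman correlation between attribution predictions and expected retrained outputs. Vary, Mousavi-Hosseini and Grosse estimate its Pearson analogue with RMSE $O(N^{-1/2})$ from $N$ retrainings, and reach the LDS itself by assuming joint Gaussianity. We remove this assumption and determine the minimax rates, allowing unknown, subset-dependent training noise with bounded fourth moment. If the signal has smoothness $s>0$ and seeds are assigned in advance, the optimal RMSE is of order $N^{-1/2}+N^{-(2+4s)/(5+4s)}$. If seeds are assigned sequentially, it is $N^{-1/2}$ for every $s>0$. Allowing arbitrary dependence between predictions and outputs raises the sequential rate to $\sqrt{\log N/N}$. With no smoothness at all, the two rates are $N^{-2/5}$ and, within a factor $\log\log N$, $\sqrt{\log N/N}$.

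## 1 Introduction

Training data attribution (TDA) methods predict how a model would behave if trained on different data. They are commonly validated with the LDS (Park et al., 2023), which compares the ranking of training subsets by predicted output with their ranking by expected output after retraining. The expectation is over training seeds, and each seed costs a full training run.

Vary et al. (2026, Proposition 2) show that subtracting an estimate of the seed variance gives the *Pearson* correlation with RMSE $O(N^{-1/2})$ from $N$ retrainings. This becomes a guarantee for the LDS when predictions and expected outputs are jointly Gaussian. They find the conversion accurate in their experiments, but also report departures from Gaussianity on two of three benchmarks. In general, no estimator with a bounded number of seeds per subset is consistent for the LDS (Section 2.1).

The best guarantees we know without Gaussianity come from nested simulation (Gordy and Juneja, 2010; Broadie et al., 2011). The LDS is an affine function of the probability that a conditional expectation, indexed by a pair of subsets, is positive. For such probabilities, Giles and Haji-Ali (2019) obtain RMSE $O(N^{-2/5})$ with preassigned seeds and $O(N^{-1/2}\log N)$ with sequentially assigned seeds, under conditions that include twice differentiable densities.

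We improve on these results in three ways. First, a preassigned design attains $N^{-1/2}$ under smoothness weak enough to allow discontinuous densities. Second, a sequential design attains $N^{-1/2}$ under any positive smoothness. Finally, we prove matching lower bounds. In the table, $s$ is the smoothness of the output density and $r$ is that of its dependence on the prediction.

| | Preassigned seeds | Sequential seeds |
|---|---|---|
| Vary et al., Gaussian pair | $O(N^{-1/2})$ | |
| Giles and Haji-Ali, applied to pairs | $O(N^{-2/5})$ | $O(N^{-1/2}\log N)$ |
| Here, $s=r\ge 1/4$ | $\Theta(N^{-1/2})$ | $\Theta(N^{-1/2})$ |
| Here, $0<s=r<1/4$ | $\Theta(N^{-(2+4s)/(5+4s)})$ | $\Theta(N^{-1/2})$ |
| Here, $s\ge1/2$, arbitrary dependence | $\Theta(\sqrt{\log N/N})$ | $\Theta(\sqrt{\log N/N})$ |
| Here, no smoothness | $\Theta(N^{-2/5})$ | $\sqrt{\log N/N}$, within $\log\log N$ |

As a by-product, we obtain an exactly unbiased estimator of the LDS with finite variance and finite expected cost. It removes training-noise bias and finite-subset bias together.

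Rank correlations have previously been corrected for measurement error through a probit model (Rosner and Glynn, 2007) and a small-noise expansion (Kitagawa et al., 2018). Gaps between preassigned and sequential sampling are known for quantiles and trimmed means (Wang et al., 2022) and for convex penalties (Nguyen, 2027). Nguyen also uses randomised screening and multiscale lower bounds, crediting precedents to Dewasurendra. Our threshold $s=1/4$ parallels the one for quadratic functionals (Bickel and Ritov, 1988; see Butucea, 2007, for noisy observations).

## 2 Setup: Linear Datamodeling Score

Fix a query and an attribution ensemble. For a random training subset $S$, let $G=G(S)$ be the prediction. Retraining on $S$ with a fresh independent seed returns the readout $F(S)+\varepsilon$, where $\mathbb E[\varepsilon\mid S]=0$. The law of $\varepsilon$ is unknown and may depend on $S$.

We take $G$ to be continuously distributed and $F$ to have a density $p$. Like the Gaussian assumption, this idealises a very large finite family of subsets.

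**Definition 1 (Population LDS).** With $H^G,H^F$ the distribution functions of $G$ and $F$, the LDS is $\rho^{\mathrm s}=\operatorname{Corr}(H^G(G),H^F(F))$.

Put $q(x)=\mathbb E[2H^G(G)-1\mid F=x]\,p(x)$, so that $|q|\le p$. Then

$$\rho^{\mathrm s}=3\theta,\qquad \theta=\int q\,(2H^F-1)=\iint \operatorname{sgn}(x-y)\,q(x)p(y)\,dx\,dy. \tag{1}$$

We give each subset the label $W=\operatorname{sgn}(G(S)-G(S''))$, where $S''$ is a fresh subset that is never retrained. It satisfies $\mathbb E[W\varphi(F)]=\int\varphi q$ for bounded $\varphi$.

### 2.1 Statistical Model for LDS Estimation

**Retraining designs.** The evaluator may draw i.i.d. subsets and compute their predictions for free. It sees a subset only through its prediction and its readouts, and never uses more than $N$ retrainings. A design is *preassigned* if all seed counts are chosen before any readout is seen; they may depend on the predictions and on external randomness. A *sequential* design may also use earlier readouts.

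**Regularity.** Write $\langle x\rangle=(1+x^2)^{1/2}$, and let $\|\cdot\|$ be the $L^2(\mathbb R)$ norm. Fix $0\le r\le s\le1$ and $L\ge4$.

**Assumption 1 (Training noise).** $\mathbb E[\varepsilon^4\mid S]\le L$ almost surely.

**Assumption 2 (Bounded density).** $p(x)\le L\langle x\rangle^{-2}$ for all $x$.

**Assumption 3 (Smoothness).** $\|p(\cdot+t)-p\|\le L|t|^s$ and $\|q(\cdot+t)-q\|\le L|t|^r$ for all $t\neq0$.

Call the resulting class $\mathcal P(s,r,L)$. Assumption 2 gives $\|q\|^2\le\|p\|^2\le L$, so an exponent of zero imposes nothing. In particular, $r=0$ allows every dependence between $G$ and $F$. Functions of bounded variation have exponent $1/2$, and Gaussian pairs have $s=r=1$.

**Failure of bounded seed counts.** Any density $p$ and any $q$ with $\int q=0$ and $|2q|\le p$ are realised by the model

$$G\sim\mathrm{Unif}(-1,1),\qquad V=\operatorname{sgn}G,\qquad F\mid G\ \text{ has density }\ p+2Vq. \tag{2}$$

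Take $p$ smooth and supported in $[0,1]$, with $H^F$ not a polynomial on some interval where $p>0$. For any $R$, there is a small smooth $q$ supported in that interval that is orthogonal to $1,x,\dots,x^R$ but not to $H^F$. With Bernoulli$(F)$ readouts, the likelihood of $R$ readouts is a polynomial of degree at most $R$ in $F$. Thus $q$ and $-q$ give identically distributed data and opposite, nonzero scores. Consistency therefore requires unbounded seed counts.

## 3 Optimal LDS Estimation

Let $\mathcal R^{\rm pre}_N$ and $\mathcal R^{\rm seq}_N$ be the minimax RMSE for $\rho^{\mathrm s}$ over $\mathcal P(s,r,L)$, using preassigned and sequential designs respectively. Put

$$u=s+r,\qquad \ell=\begin{cases}1,&r>0,\\ \log N,&r=0.\end{cases}$$

Implied constants depend only on $s,r,L$, and $N$ is sufficiently large.

**Theorem 1 (Minimax RMSE of LDS estimation).** *Let $L$ exceed an absolute constant. Then*

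$$\mathcal R^{\rm pre}_N\asymp N^{-\frac{2+2u}{5+2u}}+\sqrt{\frac{\ell}{N}},\qquad\text{and, if } s>0,\qquad \mathcal R^{\rm seq}_N\asymp\sqrt{\frac{\ell}{N}}.$$

*If $s=r=0$, then $\sqrt{\log N/N}\lesssim\mathcal R^{\rm seq}_N\lesssim\sqrt{\log N/N}\,\log\log N$.*

The theorem follows from Propositions 2–4 below.

### 3.1 Correcting Training Noise One Scale at a Time

**Splitting the score.** Write $\psi_h(x)=\psi(x/h)/h$. Choose an even $k\in C_c^\infty(\mathbb R)$ with $\int k=1$ and $\int x^2k=0$, and define

$$K=\operatorname{sgn}*k*k,\qquad a=(k+k_2)',\qquad b=|\cdot|*(k-k_2).$$

At level $j\ge1$ we use the scale $h=2^{-j}$ and the functions

$$A_j(z)=\mathbb E[W a_h(F-z)],\qquad B_j(z)=\mathbb E[b_h(F-z)].$$

Lemma 5 in Appendix A shows that

$$\theta=\sum_{j\ge0}\theta_j,\qquad \theta_0=\iint K(x-y)q(x)p(y)\,dx\,dy,\qquad \theta_j=2^{-j}\int A_jB_j\quad(j\ge1). \tag{3}$$

Both $a$ and $b$ integrate to zero, so both factors are small at fine scales. We estimate each factor from many subsets before multiplying. This is the source of the gain over comparing independent pairs.

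**Removing the noise on one subset.** We use randomised antithetic differences (Rhee and Glynn, 2015; Blanchet and Glynn, 2015). At scale $h=2^{-j}$, draw $I\ge1$ with $\mathbb P(I=i)=\nu_i=(2^{3/2}-1)2^{-3i/2}$, and retrain $2^Ih^{-2}$ times. Let $\bar f$ be the mean of all readouts, $\bar f^{\pm}$ the means of the two halves, and $\bar f^0$ the mean of the first $h^{-2}$. Define

$$\Xi\varphi=\varphi(\bar f^0)+\frac1{\nu_I}\Big[\varphi(\bar f)-\tfrac12\varphi(\bar f^-)-\tfrac12\varphi(\bar f^+)\Big]. \tag{4}$$

This is unbiased for $\varphi(F)$ by Lemma 6, and its expected cost is $O(h^{-2})$.

For level zero, take two independent subsets with functionals $\Xi,\Xi'$ at scale $1$. Put $Z_0=W\,\Xi_x\Xi'_yK(x-y)$, where $W$ labels the first subset and the subscripts indicate the variable acted on.

> **Algorithm 1: Multiscale noise-corrected LDS** (inputs $N$ and $J$)
>
> 1. For $0\le j\le J$, set $w_j=(j+1)^{-2}+(J+1)^{-1}+2^{j-J}$ and $M_j=\lceil Nw_j4^{-j}\rceil$.
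> 2. Let $\hat\theta_0$ be the average of $M_0$ independent copies of $Z_0$.
> 3. For $1\le j\le J$ and $h=2^{-j}$, let $\hat A_j(z)$ average $W\,\Xi[a_h(\cdot-z)]$ over $M_j$ fresh subsets. Let $\hat B_j(z)$ average $\Xi[b_h(\cdot-z)]$ over $M_j$ others. Set $\hat\theta_j=h\int\hat A_j\hat B_j$.
> 4. Return $3\sum_{j\le J}\hat\theta_j$.

**Proposition 2 (RMSE with preassigned seeds).** *Algorithm 1, with suitable inputs, yields a preassigned design with at most $N$ retrainings and the following guarantees.*

*(a) On $\mathcal P(s,r,L)$, its RMSE is $O\big(N^{-(2+2u)/(5+2u)}+\sqrt{\ell/N}\big)$.*

*(b) If $\mathbb E\varepsilon^4\le L$ and Assumption 3 holds with $r>1/2$, its RMSE is $O(N^{-1/2})$. Assumptions 1 and 2 are not needed.*

The proof is in Appendix A.1. Part (b) uses exactly the noise condition of Vary et al. and covers every Gaussian pair, so it strictly extends their guarantee for the LDS.

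### 3.2 Sequential Retraining

Algorithm 1 measures every level-$j$ subset to precision $h$. At a given location $z$, however, only subsets with $F$ within about $h$ of $z$ contribute. A sequential design can discard the others early, as in Broadie et al. (2011) and Giles and Haji-Ali (2019). As in Nguyen (2027), we discard at random and reweight to avoid bias.

> **Algorithm 2: Screened estimate of $A_j(z)$** (with $h=2^{-j}$)
>
> 1. Draw a fresh subset and set $P_0=1$.
> 2. For $i=0,\dots,j-1$, let $Y_i$ be the mean of $4^i$ fresh readouts. Set $d_i=h\,2^{3(j-i)/2}$ and $P_{i+1}=\min\{P_i,\langle(Y_i-z)/d_i\rangle^{-2}\}$. Continue with probability $P_{i+1}/P_i$, and otherwise return $0$.
> 3. Using fresh readouts, return $W\,\Xi[a_h(\cdot-z)]/P_j$.
>
> For $B_j(z)$, replace $a$ by $b$ and omit $W$.

We draw a level $j$ and a location $z$ at random, and multiply independent averages of these two estimates.

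**Proposition 3 (RMSE with sequential seeds).** *The following hold on $\mathcal P(s,r,L)$.*

*(a) If $s>0$, then $\mathcal R_N^{\rm seq}\lesssim\sqrt{\ell/N}$.*

*(b) If $r>0$, there is an unbiased estimator of $\rho^{\mathrm s}$ with variance $O(1)$ and expected cost $O(1)$. It does not depend on $s,r,L$.*

*(c) If $s=r=0$, then $\mathcal R_N^{\rm seq}\lesssim\sqrt{\log N/N}\,\log\log N$.*

The proof is in Appendix A.2.

**Averaging over queries.** If each of $Q$ queries satisfies the assumptions, Propositions 2 and 3 hold for the query-averaged LDS with the same budget and constants. Algorithm 1 uses one set of retrainings for all queries, so the triangle inequality applies. The sequential design draws a uniform query in each independent run.

### 3.3 Lower Bounds

**Proposition 4 (Limits of LDS estimation).** *Let $L$ exceed an absolute constant. The following hold even when the noise is known to be standard Gaussian.*

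*(a) If $u<1/2$, then $\mathcal R_N^{\rm pre}\gtrsim N^{-(2+2u)/(5+2u)}$.*

*(b) For all $s,r$, we have $\mathcal R_N^{\rm pre}\ge\mathcal R_N^{\rm seq}\gtrsim\sqrt{\ell/N}$.*

The proof is in Appendix B. In the instances for (a), the sign of the score is visible only when two accurately measured subsets have nearly equal outputs. A preassigned design finds such pairs only by chance.

## 4 Discussion

The rate $N^{-1/2}$ for the LDS does not require Gaussianity. It is attainable with preassigned seeds exactly when $r>0$ and $s+r\ge1/2$, and with sequential seeds exactly when $r>0$. The factor $\log\log N$ for sequential designs at $s=r=0$ remains open.

We have not optimised constants or run experiments, and the Gaussian correction may be more accurate at small budgets. The lower bounds do not cover evaluators that exploit a model of how $F$ depends on the contents of $S$.

## References

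- P. Bickel and Y. Ritov (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*.
- J. Blanchet and P. Glynn (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*.
- M. Broadie, Y. Du and C. Moallemi (2011). Efficient risk estimation via nested sequential simulation. *Management Science*.
- C. Butucea (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. *Annals of Statistics*.
- M.-D. Choi, M. B. Ruskai and E. Seneta (1994). Equivalence of certain entropy contraction coefficients. *Linear Algebra and its Applications*.
- M. Giles and A.-L. Haji-Ali (2019). Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification*. arXiv:1802.05016.
- M. Gordy and S. Juneja (2010). Nested simulation in portfolio risk measurement. *Management Science*.
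- T. Kitagawa, M. Nybom and J. Stuhler (2018). Measurement error and rank correlations. Cemmap working paper CWP28/18.
- S. P. Nguyen (2027). Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848.
- S. M. Park, K. Georgiev, A. Ilyas, G. Leclerc and A. Madry (2023). TRAK: attributing model behavior at scale. *ICML*.
- Y. Polyanskiy and Y. Wu (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, Springer.
- C.-H. Rhee and P. Glynn (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research*.
- B. Rosner and R. Glynn (2007). Interval estimation for rank correlation coefficients based on the probit transformation with extension to measurement error correction of correlated ranked data. *Statistics in Medicine*.
- A. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
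- S. Vary, A. Mousavi-Hosseini and R. Grosse (2026). Efficient and accurate causal validation of training data attribution. arXiv:2611.19451.
- Y. Wang, T. Baharav, Y. Han, J. Jiao and D. Tse (2022). Beyond the best: estimating distribution functionals in infinite-armed bandits. *NeurIPS*. arXiv:2211.01743.

## A Proofs of the upper bounds

**Conventions and two lemmas.** At level $j$ we write $h=2^{-j}$ and $e_j=\|A_j\|^2+\|B_j\|^2$. Put $\kappa=1+\mathbb E[\varepsilon^4\mid S]$. The mean of $m$ noise replicates satisfies

$$\mathbb E[\bar\varepsilon_m^4\mid S]\le3\kappa/m^2. \tag{5}$$

**Lemma 5.** *The functions $a,b$ lie in $C_c^\infty$ and integrate to zero, and (3) holds. Assumption 3 gives*

$$\|A_j\|\lesssim h^r,\qquad\|B_j\|\lesssim h^s,\qquad|\theta_j|\lesssim h^{1+u}.$$

*Assumption 2 gives $\sum_je_j\lesssim1$ and $|A_j(z)|+|B_j(z)|\lesssim\langle z\rangle^{-2}$.*

*Proof.* The claims about $a$ are immediate. The even function $d=k-k_2$ has vanishing moments of orders $0,1,2$. Hence $b$ is even, smooth and compactly supported. Also $b'=\operatorname{sgn}*d$, $b''=2d$ and $\int b=\frac12\int x^2b''=0$. It follows that

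$$(a*b)(x)=\big(\operatorname{sgn}*(k*k-k_2*k_2)\big)(x)=K(x)-K(x/2).$$

The function $K$ is bounded and equals $\operatorname{sgn}$ outside a compact set. So for $x\neq0$ we have $\operatorname{sgn}x=K(x)+\sum_{j\ge1}(a*b)(2^jx)$, with uniformly bounded partial sums. Since $b$ is even,

$$(a*b)\big((x-y)/h\big)=h\int a_h(x-z)\,b_h(y-z)\,dz.$$

Substituting in (1) proves (3).

Next, $A_j(z)=\int a(t)[q(z+ht)-q(z)]\,dt$, and similarly for $B_j$. Minkowski's inequality gives the norm bounds, and Cauchy–Schwarz then bounds $\theta_j$.

The pointwise bound follows from compact support and Assumption 2. Finally, the Fourier transforms of $a$ and $b$ are $O(\min\{|t|,|t|^{-1}\})$. Their squares are therefore uniformly summable over dyadic dilations, and Plancherel's theorem gives $\sum e_j\lesssim\|p\|^2+\|q\|^2\le 2L$. ∎

**Lemma 6.** *Let $\Xi$ be given by (4) at scale $h$, with $\kappa<\infty$.*

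*(i) There is a random variable $\Lambda$ with $\mathbb E[\Lambda^2\mid S]\lesssim\kappa$ such that, for every $\varphi\in C^2$ with $\varphi,\varphi''$ bounded,*

$$|\Xi\varphi|\le\Lambda\big(\|\varphi\|_\infty+h^2\|\varphi''\|_\infty\big),\qquad\mathbb E[\Xi\varphi\mid S]=\varphi(F).$$

*(ii) For $\psi\in\{a,b\}$ and $\varphi=\psi_h(\cdot-z)$,*

$$\mathbb E[(\Xi\varphi)^2\mid S]\lesssim\kappa\,h^{-2}\langle(F-z)/h\rangle^{-4}.$$

*Proof.* Let $D_i$ be the bracket in (4) when $I=i$. Taylor's theorem gives $|D_i|\le\|\varphi''\|_\infty(\bar f^+-\bar f^-)^2$. Take $\Lambda=1+(\bar f^+-\bar f^-)^2/(h^2\nu_I)$. By (5),

$$\mathbb E[\Lambda^2\mid S]\lesssim1+\kappa\sum_i4^{-i}/\nu_i\lesssim\kappa.$$

The sum $\mathbb E[\varphi(\bar f^0)\mid S]+\sum_i\mathbb E[D_i\mid S]$ telescopes, and its limit is $\varphi(F)$ by the law of large numbers. This proves (i).

For (ii), let $\psi$ be supported in $[-C_0,C_0]$ with $C_0\ge1$, and put $\delta=|F-z|$. Part (i) gives the bound $O(\kappa h^{-2})$, which suffices when $\delta\le2C_0h$.

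Otherwise $\varphi$ vanishes at any mean of $m$ readouts that lies within $\delta/2$ of $F$. By (5), the mean lies farther away with probability $O(\kappa m^{-2}\delta^{-4})$. Since $\|\varphi\|_\infty\lesssim1/h$,

$$\mathbb E[\varphi(\bar f^0)^2\mid S]\lesssim\kappa h^{-2}(h/\delta)^4,\qquad\mathbb E[D_i^2\mid S]\lesssim\kappa h^{-2}(h/\delta)^44^{-i}.$$

Divide the second bound by $\nu_i$ and sum over $i$. ∎

The function $K$ has bounded derivatives of all orders. Applying (i) in each variable gives $|Z_0|\lesssim\Lambda\Lambda'$, with independent factors. Hence

$$\mathbb EZ_0=\theta_0,\qquad\mathbb EZ_0^2\lesssim(\mathbb E\kappa)^2\lesssim1. \tag{6}$$

### A.1 Proof of Proposition 2

**Variance at one level.** Let $X(z)$ be one summand of $\hat A_j(z)$ or $\hat B_j(z)$, and put $c_h(x)=h^{-1}\langle x/h\rangle^{-2}$. By Lemma 6(ii) and Minkowski's integral inequality, every $g\in L^2$ satisfies

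$$\mathbb E\Big[\Big(\int Xg\Big)^2\Bigm|S\Big]\lesssim\kappa\,(c_h*|g|)(F)^2.$$

In case (a), $\kappa$ and $p$ are bounded, and $\|c_h*|g|\|\le\pi\|g\|$ by Young's inequality. In case (b), $\mathbb E\kappa\lesssim1$ and $\|c_h*|g|\|_\infty^2\lesssim h^{-1}\|g\|^2$ by Cauchy–Schwarz. Put $\gamma_j=1$ in case (a) and $\gamma_j=2^j$ in case (b). Then

$$\mathbb E\Big(\int Xg\Big)^2\lesssim\gamma_j\|g\|^2,\qquad\mathbb E\|X\|^2\lesssim h^{-1}, \tag{7}$$

where the second bound comes from integrating Lemma 6(ii) over $z$.

The errors $\Delta_A=\hat A_j-A_j$ and $\Delta_B=\hat B_j-B_j$ are independent and centred, and

$$\hat\theta_j-\theta_j=h\int(\Delta_AB_j+A_j\Delta_B+\Delta_A\Delta_B).$$

So $\hat\theta_j$ is unbiased. Apply (7) to each term, conditioning on $\Delta_B$ in the last. This gives

$$\operatorname{Var}\hat\theta_j\lesssim\gamma_j\Big(\frac{h^2e_j}{M_j}+\frac{h}{M_j^2}\Big)\le\gamma_j\Big(\frac{e_j}{Nw_j}+\frac{8^j}{N^2w_j^2}\Big).$$

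**Summing the levels.** The levels are independent and $w_j\ge2^{j-J}$. With (6) and Lemma 5, we obtain

$$\mathrm{MSE}\lesssim\frac1N\Big(1+\sum_{j=1}^J\frac{\gamma_je_j}{w_j}\Big)+\frac{\gamma_J8^J}{N^2}+4^{-(1+u)J}. \tag{8}$$

Consider case (a). If $r>0$, the sum is $O(\sum_j(j+1)^24^{-rj})=O(1)$. If $r=0$, it is at most $(J+1)\sum e_j=O(J)$. For $u<1/2$, take $2^J\asymp N^{2/(5+2u)}$, which makes each of the last two terms $O(N^{-(4+4u)/(5+2u)})$. For $u\ge1/2$, take $2^J\asymp N^{1/3}$, which makes them $O(1/N)$.

In case (b), the sum is $O(\sum_j(j+1)^22^{(1-2r)j})=O(1)$. Take $2^J\asymp N^{1/4}$. Since $u>1$, every term of (8) is $O(1/N)$.

**Budget.** We have $\sum w_j\le5$, so the expected cost is $O(N+4^J)=O(N)$. Run the algorithm with $cN$ in place of $N$, where the constant $c$ makes the expected cost at most $N/2$.

The cost is determined by the indices $I$, which can be drawn before any retraining. Redraw them until the cost is at most $N$. This conditions on an event of probability at least $1/2$, so it at most doubles the MSE. ∎

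### A.2 Proof of Proposition 3

**Lemma 7.** *Under Assumptions 1 and 2, the output $X$ of Algorithm 2 has mean $A_j(z)$, respectively $B_j(z)$. It satisfies $\mathbb EX^2\lesssim h^{-1}\langle z\rangle^{-2}$, and its expected cost is $O(1/h)$ uniformly in $z$.*

*Proof.* Regard all the $Y_i$ as generated in advance. Given $S$ and these values, the algorithm reaches stage $i$ with probability $P_i$, and reaches step 3 with probability $P_j$. Lemma 6(i) then gives the mean.

We have $1/P_j\le1+\sum_{i<j}(Y_i-z)^2/d_i^2$. Also $d_i^2=h^28^{j-i}$, and so

$$\mathbb E[(Y_i-F)^2\mid S]/d_i^2\le\sqrt L\,2^{-(j-i)}. \tag{9}$$

Hence $\mathbb E[1/P_j\mid S]\lesssim\langle(F-z)/h\rangle^2$. Step 3 uses fresh readouts, so Lemma 6(ii) gives

$$\mathbb EX^2\lesssim h^{-2}\int\Big\langle\frac{x-z}h\Big\rangle^{-2}\langle x\rangle^{-2}dx=\frac{\pi(1+h)}{h\,((1+h)^2+z^2)}\lesssim h^{-1}\langle z\rangle^{-2}.$$

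The equality is the convolution formula for Cauchy densities.

For the cost, use the inequality $\langle x+y\rangle^{-2}\le2\langle x\rangle^{-2}\langle y\rangle^2$, together with (9) and $p\le L$:

$$\mathbb EP_{i+1}\le\mathbb E\langle(Y_i-z)/d_i\rangle^{-2}\lesssim\mathbb E\langle(F-z)/d_i\rangle^{-2}\lesssim d_i.$$

The expected cost is therefore $O(1+\sum_{i<j}4^{i+1}d_i)=O(2^j)$. ∎

The next lemma turns a bound on expected cost into a budget that is never exceeded.

**Lemma 8.** *Suppose a procedure returns $Z$ at cost $T$, with $\mathbb EZ^2\le v$ and $\mathbb ET\le c$ for a known $c>0$. Then a sequential design with at most $N$ retrainings estimates $\mathbb EZ$ with MSE at most $24vc/N$.*

*Proof.* If $N<4c$, return $0$. Otherwise average $n=\lfloor N/(4c)\rfloor\ge N/(8c)$ runs, paid from a reserve that starts at $t_0=N/2$.

Before run $i$, raise the reserve to $t_i'=t_{i-1}+2c$. Abort the run and record $0$ if one more retraining would take its cost above $t_i'/2$. Let $T_i$ be the amount spent, and set $t_i=t_i'-T_i>0$. The total cost is at most $N/2+2cn\le N$.

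Since $(1-x)^{-1}\le1+2x$ on $[0,1/2]$,

$$\mathbb E[1/t_i\mid\text{past}]\le\frac{t_i'+2c}{(t_i')^2}\le\frac1{t_i'-2c}=\frac1{t_{i-1}}.$$

Thus $\mathbb E[1/t_i']\le2/N$. By the Cauchy–Schwarz and Markov inequalities, the squared conditional bias of run $i$ is at most $2vc/t_i'$. The average of these biases therefore has second moment at most $4vc/N$.

The remaining error is an average of martingale differences, with second moment at most $v/n\le8vc/N$. The inequality $(x+y)^2\le2x^2+2y^2$ completes the proof. ∎

**Combining levels.** Suppose $Z_j$ is unbiased for $\theta_j$, with second moment $v_j$ and expected cost $O(c_j)$ for known numbers $c_j$. Level zero uses $Z_0$ and $c_0=1$.

Take positive weights $w_j$ on a set of levels, with $\sum w_j\le2$, and put $\bar c=(\sum w_j/c_j)^{-1}$. Choose level $j$ with probability $\bar cw_j/c_j$, and let $Z$ be $Z_j$ divided by that probability. The expected cost is $O(\bar c)$, and $\mathbb EZ^2=\bar c^{-1}\sum v_jc_j/w_j$. When this is finite, $\mathbb EZ$ is the sum of the $\theta_j$ over the levels used. Lemma 8 estimates that sum with

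$$\mathrm{MSE}\lesssim\frac1N\sum_j\frac{v_jc_j}{w_j}. \tag{10}$$

**One level.** For $j\ge1$, draw $z$ with density $\pi^{-1}\langle z\rangle^{-2}$. Put $\alpha=\langle z\rangle A_j(z)$ and $\beta=\langle z\rangle B_j(z)$. By Lemma 5,

$$\theta_j=\pi h\,\mathbb E[\alpha\beta],\qquad|\alpha|,|\beta|\lesssim1,\qquad\mathbb E[\alpha^2+\beta^2]=e_j/\pi,\qquad\mathbb E\beta^2\lesssim4^{-sj}.$$

Define a *block* to be $\langle z\rangle$ times the average of $2^j$ independent runs of Algorithm 2. By Lemma 7, given $z$, a block has mean $\alpha$ or $\beta$, variance $O(1)$ and expected cost $O(4^j)$. Let $\bar\alpha_m,\bar\beta_m$ be averages of $m$ fresh blocks of each kind. Then $\pi h\bar\alpha_m\bar\beta_m$ is unbiased for $\theta_j$, and

$$\mathbb E[(\bar\alpha_m\bar\beta_m)^2\mid z]\lesssim(\alpha^2+1/m)(\beta^2+1/m). \tag{11}$$

**Parts (a) and (b).** Take $m=(j+1)^4$, $Z_j=\pi h\bar\alpha_m\bar\beta_m$ and $c_j=m4^j$. Since $s>0$, (11) gives

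$$v_jc_j\lesssim m4^{-sj}+e_j+1/m\lesssim e_j+(j+1)^{-4}.$$

If $r>0$, use all levels with $w_j=(j+1)^{-2}$. The sum in (10) is $O(1)$ because $e_j\lesssim4^{-rj}$. This proves (a) for $r>0$. Here $\bar c$ is an absolute constant, so $3Z$ is the estimator required in (b).

If $r=0$, use the levels $j\le J=\lceil\log_2N\rceil$ with $w_j=1/(J+1)$. The omitted levels contribute bias $O(1/N)$. The sum in (10) is $O(J)$ because $\sum e_j\lesssim1$. This completes (a).

**Part (c).** Keep these $J$ and $w_j$, but choose $m$ from the data. Condition on $z$, and put $\eta=\max\{|\alpha|,|\beta|\}$ and $D=\lceil\log_2J\rceil$.

For $0\le t<D$, a mean of $O(2^t)$ blocks has error at most $2^{-t/2}$ with probability at least $3/4$, by Chebyshev's inequality. Medians of $O(\log J)$ such means give an estimate $\hat\eta_t$ with

$$\mathbb P\big(|\hat\eta_t-\eta|>2^{-t/2}\big)\le J^{-3}.$$

Let $\tau$ be the first $t$ with $\hat\eta_t>2\cdot2^{-t/2}$, and let $\tau=D$ if there is none. Perform these tests in order. After each negative test, toss a fair coin and return $0$ on tails. On reaching stage $\tau$, return $Z_j=2^\tau\pi h\bar\alpha_m\bar\beta_m$ with $m=2^\tau$.

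Given all test outcomes, stage $t\le\tau$ is reached with probability $2^{-t}$. So $Z_j$ is unbiased and uses $O(D\log J)$ blocks in expectation, and we may take $c_j=4^j\log^2J$. By (11),

$$\mathbb E[Z_j^2\mid z]\lesssim h^2\,\mathbb E[2^\tau\eta^4+2^{-\tau}\mid z].$$

Suppose every $\hat\eta_t$ is accurate. Then $2^\tau\eta^2\lesssim1$: this follows from $\eta\lesssim1$ if $\tau=0$, and from the negative test at $\tau-1$ otherwise. Also $2^{-\tau}\le\eta^2$ if $\tau<D$, and $2^{-\tau}\le1/J$ if $\tau=D$.

Some $\hat\eta_t$ is inaccurate with probability at most $J^{-2}$, and $2^\tau\eta^4+2^{-\tau}=O(J)$ always. Hence $\mathbb E[Z_j^2\mid z]\lesssim h^2(\eta^2+1/J)$, so

$$v_jc_j\lesssim(e_j+1/J)\log^2J.$$

Now (10) gives $\mathrm{MSE}\lesssim J\log^2J/N$. ∎

## B Proofs of the lower bounds

**Conventions.** All instances have the form (2), with independent $\mathcal N(0,1)$ noise. The predictions have the same law in every instance. We may therefore reveal all of them in advance, and condition on them and on the evaluator's randomness.

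We use the two-point bound (Tsybakov, 2009, Theorem 2.2): any test between two laws with divergence $\mathrm{KL}$ errs with probability at least $e^{-\mathrm{KL}}/4$ under one of them. Suppose that $\theta$ is constant under each of two priors, that the two values differ by $\Delta$, and that the laws of the data have $\mathrm{KL}=O(1)$. Then the minimax RMSE is $\gtrsim\Delta$.

### B.1 Proof of Proposition 4(a)

**The priors.** Let $1/h=\lceil N^{2/(5+2u)}\rceil$. Then $N^2h^{5+2u}\le1$, and $Nh^3\le1$ because $u<1/2$.

Fix a smooth compactly supported density $p_*$ equal to $1/2$ on $[0,1]$. Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $\|\psi\|_\infty+\|\psi'\|_\infty\le1/4$. Under hypothesis $\sigma\in\{\pm1\}$, draw independent fair signs $\omega_i$ for $0\le i<1/h$, and set

$$p=p_*+h^s\sum_i\omega_i\psi(x/h-i),\qquad 2q=\sigma h^r\sum_i\omega_i\psi'(x/h-i).$$

A shift by $t$ changes the perturbation of $p$ by $O(h^s\min\{1,|t|/h\})=O(|t|^s)$ in $L^2$. The same holds for $q$ with exponent $r$. So these instances lie in $\mathcal P(s,r,L)$. Integrating (1) by parts gives, for every $\omega$,

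$$\theta=-2\int p(x)\int_{-\infty}^xq(y)\,dy\,dx=-\sigma h^{1+u}\|\psi\|^2.$$

It remains to show that $\mathrm{KL}=O(1)$.

After our conditioning, the seed counts $R_m$ are fixed and $\sum_mR_m\le N$. Reveal also which cell $[ih,(i+1)h)$, if any, contains each $F_m$. Each cell has probability $h/2$ for all $V_m,\sigma,\omega$, so this information is independent of $\sigma$ and $\omega$. Subsets outside the cells have the same law in all instances and can be ignored.

**Reduction to erasures.** We use the comparison with erasure channels of Polyanskiy and Wu (2017), and the passage from $\chi^2$ to KL contraction of Choi et al. (1994). The argument is short, so we include it.

Let $P,Q$ be laws on a cell, and let $\mathcal K$ be the channel $x\mapsto\mathcal N(x,1)^{\otimes R}$. We claim that

$$\mathrm{KL}(P\mathcal K\,\|\,Q\mathcal K)\le\min\{1,2Rh^2\}\,\mathrm{KL}(P\|Q). \tag{12}$$

By data processing we may assume $Rh^2\le1/2$, and we may also assume $P\ll Q$. Let $n_x$ be the output density at input $x$, and put $\bar n=\int n_x\,dQ$ and $g=dP/dQ-1$. Cauchy–Schwarz gives

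$$\chi^2(P\mathcal K\|Q\mathcal K)=\int\frac{\big(\int g(x)(n_x-\bar n)\,dQ(x)\big)^2}{\bar n}\le\chi^2(P\|Q)\int\chi^2(n_x\|\bar n)\,dQ(x).$$

By convexity, the last integral is at most $\sup_{x,x'}\chi^2(n_x\|n_{x'})\le e^{Rh^2}-1\le2Rh^2$. Now (12) follows from the identity

$$\mathrm{KL}(P\|Q)=\int_0^1\chi^2\big(P\,\|\,(1-t)P+tQ\big)\,\frac{dt}t,$$

which is obtained by differentiating $\mathrm{KL}(P\|(1-t)P+tQ)$ in $t$.

Put $\eta_m=\min\{1,2R_mh^2\}$, and let $O$ denote all observations except the readouts of subset $m$. Those readouts are independent of $O$ given $F_m$. By the chain rule and (12), the total divergence is at most the divergence of $O$ plus $\eta_m$ times the conditional divergence of $F_m$ given $O$.

This upper bound equals the divergence in a modified experiment, where subset $m$ reveals $F_m$ exactly with probability $\eta_m$ and reveals nothing otherwise. We make this replacement for each subset in turn.

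**Divergence within a cell.** Condition on the cells and on which values are revealed. The cells are then independent. Suppose a cell contains $n$ revealed values. Relative to the uniform law, their joint density is

$$\mathcal L_\sigma=\frac12\sum_{\omega=\pm1}\prod_{m=1}^n\big(1+\omega x_m+\omega\sigma y_m\big),$$

where $x_m=2h^s\psi(F_m/h-i)$ and $y_m=2V_mh^r\psi'(F_m/h-i)$. Since $|x_m|+|y_m|\le1/2$, we have $\mathcal L_\sigma\ge2^{-n}$.

Expand the product into $3^n$ terms. A term contributes to $\mathcal L_+-\mathcal L_-$ only if it has an odd number of $x$ factors and an odd number of $y$ factors. Each such term is at most $h^u/4$ in absolute value. Hence $|\mathcal L_+-\mathcal L_-|\le3^nh^u\mathbf 1_{n\ge2}$. Since $\mathrm{KL}\le\chi^2$, the cell contributes at most $18^nh^{2u}\mathbf 1_{n\ge2}$.

The number of revealed values in a cell is a sum of independent Bernoulli variables with total mean $\mu=\frac h2\sum_m\eta_m\le Nh^3\le1$. It equals $n$ with probability at most $\mu^n/n!$. Summing over the $1/h$ cells gives

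$$\mathrm{KL}\le h^{2u-1}\sum_{n\ge2}\frac{(18\mu)^n}{n!}\lesssim N^2h^{5+2u}\le1.$$

The two-point bound yields $\mathcal R_N^{\rm pre}\gtrsim h^{1+u}$, as claimed. ∎

### B.2 Proof of Proposition 4(b)

**The two instances.** Let $p_0$ be the standard normal density, and put $\delta=N^{-1/2}/16$. Take $J=\lfloor\log_4\sqrt N\rfloor$ if $r=0$, and $J=1$ if $r>0$. Define

$$g(x)=\sum_{j=1}^J2^j\big(\cos(2^jx)-e^{-4^j/2}\big),\qquad\Gamma(x)=\int_{-\infty}^xg\,p_0.$$

The function $g$ is even and $\int gp_0=0$, so $\Gamma$ is odd. Also $\delta\|g\|_\infty\le1/4$ and $\delta\|g'\|_\infty\le1/4$.

Let $\beta=\frac12\operatorname{sgn}\Gamma$ if $r=0$, and $\beta=\Gamma/(2\|\Gamma\|_\infty)$ if $r>0$. We compare $p=p_0$ with $p=(1+\delta g)p_0$, taking $2q=\beta p_0$ in both cases. Both densities have $\|p'\|=O(1)$, and $\|q'\|=O(1)$ when $r>0$. So both instances lie in $\mathcal P(s,r,L)$.

**The gap.** By (1), the two values of $\theta$ differ by $\Delta=\delta\int\beta\,\Gamma p_0$. If $r>0$, this is a positive constant times $N^{-1/2}$.

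If $r=0$, then $\Delta=\frac\delta2\int|\Gamma|p_0$. Integrating each term of $\Gamma$ by parts twice gives, uniformly in $x$ and $J$,

$$\Gamma(x)=p_0(x)\Sigma(x)+O(1),\qquad\Sigma(x)=\sum_{j=1}^J\sin(2^jx).$$

On $[0,2\pi]$ we have $\int\Sigma^2=\pi J$. The sum $2^i+2^j$ determines the pair $\{i,j\}$, so also

$$\int\Sigma^4\le\int\Big|\sum_{j=1}^Je^{\mathrm i2^jx}\Big|^4\le4\pi J^2.$$

Hölder's inequality gives $\int_0^{2\pi}|\Sigma|\ge(\int\Sigma^2)^{3/2}(\int\Sigma^4)^{-1/2}\gtrsim\sqrt J$. For large $N$, we conclude in both cases that $\Delta\gtrsim\sqrt{\ell/N}$.

**Information in one retraining.** Introduce a reference model in which $F\sim p_0$ independently of $G$. After $n$ readouts of a subset, its reference posterior is $\mathcal N(\mu_n,1/(n+1))$. Given these readouts, $\mu_{n+1}$ has reference variance $1/((n+1)(n+2))$.

Let $g_n$ and $\beta_n$ be the reference posterior means of $g(F)$ and $\beta(F)$. They are martingales in the reference model. Put $U_n=1+V\beta_n$. Relative to the reference model, the $n$ readouts have density $U_n$ in the first instance and $U_n+\delta g_n$ in the second. Both densities lie in $[1/4,7/4]$.

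For any sequential design, the likelihood factorises over subsets. Suppose the next retraining uses a subset that already has $n$ readouts. Relative to the reference predictive law, the two predictive densities are $U_{n+1}/U_n$ and $(U_{n+1}+\delta g_{n+1})/(U_n+\delta g_n)$. Each is at least $1/7$, and they differ by

$$\delta\,\frac{U_n(g_{n+1}-g_n)-g_n(U_{n+1}-U_n)}{U_n(U_n+\delta g_n)}.$$

Since $\mathrm{KL}\le\chi^2$, this retraining contributes divergence at most a constant times

$$\delta^2\big(\operatorname{Var}g_{n+1}+g_n^2\operatorname{Var}\beta_{n+1}\big), \tag{13}$$

where the variances are taken in the reference model, given the first $n$ readouts.

Explicitly,

$$g_n=\sum_{j=1}^J2^j\Big(\cos(2^j\mu_n)\,e^{-4^j/(2(n+1))}-e^{-4^j/2}\Big).$$

Splitting the dyadic sums at $4^j\approx n+1$ shows that $|g_n|\lesssim\sqrt{n+1}$, and that $g_{n+1}$ is an $O(n+2)$-Lipschitz function of $\mu_{n+1}$. The function $\beta_{n+1}$ is a bounded function smoothed by a Gaussian of variance $1/(n+2)$, so it is $O(\sqrt{n+2})$-Lipschitz in $\mu_{n+1}$. Therefore

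$$\operatorname{Var}g_{n+1}\lesssim1,\qquad\operatorname{Var}\beta_{n+1}\lesssim\frac1{n+1}.$$

So (13) is $O(\delta^2)$ for every history. The chain rule gives $\mathrm{KL}\lesssim N\delta^2\lesssim1$, and the two-point bound yields $\mathcal R_N^{\rm seq}\gtrsim\sqrt{\ell/N}$. Every preassigned design is also sequential, so $\mathcal R_N^{\rm pre}\ge\mathcal R_N^{\rm seq}$. ∎
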